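# On the Limits of Pseudo-Approximating β-Disruptor in Directed Networks: Hardness and Equivalence to Balanced Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**—A β-disruptor is a set of nodes or arcs whose removal leaves at most a β fraction of the node pairs strongly connected. A pseudo-approximation algorithm returns a β′-disruptor, for a constant β′ > β, and is compared with the optimal β-disruptor. We study how much this relaxation can help in directed networks. Our lower bounds hold for nodes and for arcs, with unit costs, and already at β = 0, where the optimum must destroy every cycle. Assuming the Unique Games Conjecture and P ≠ NP, for every K there is a constant β′ > 0 at which ratio K is impossible. We also prove, without any assumption, that a constant ratio for one pair 0 ≤ β < β′ < 1 is equivalent to a constant ratio for every pair, and to a constant pseudo-approximation for directed balanced cut. Hence, under the Small-Set Expansion Hypothesis and P ≠ NP, no pair admits a constant ratio. Finally, a ratio O(log^λ n) for any one pair gives a pseudo-approximation ratio (log m)^{λ+o(1)} for directed balanced cut on inputs of size m, in time m^{O((log log m)²)}.

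**Index Terms**—Network vulnerability, Pairwise connectivity, Pseudo-approximation, Hardness, Balanced cut, Feedback arc set.

## 1 INTRODUCTION

Pairwise connectivity measures how much of a network still works after a failure. Dinh, Xuan, Thai, Pardalos and Znati [1] proposed to assess a directed network by the cheapest removal that reduces this measure to a fraction β. They gave pseudo-approximation algorithms with ratios O(log^{1.5} n) for arcs and O(log n log log n) for nodes. Both are allowed to stop at a higher level β′.

The hardness results of [1] do not apply to algorithms of this kind, because they require the level β to be met exactly. One might therefore hope that a large gap between β and β′ permits a constant ratio. The most favorable case is β = 0 with β′ close to 1. The optimum then pays for making the network acyclic, while the algorithm only has to disconnect, say, one percent of the pairs.

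We show that this case is essentially as hard as all the others. The main step is a reduction that turns a single cheap balanced cut into a cheap way of destroying all cycles. The reduction does not need to know the cut.

Our contributions are the following. Each holds for both the node and the arc version in directed graphs.

- Under the Unique Games Conjecture (UGC) and P ≠ NP, every constant ratio fails at β = 0 and some constant β′ > 0 (Theorem 1). Along the way we show that the flow-cut gap of directed multicut with linearly ordered terminals is unbounded (Lemma 3).
- Directed balanced cut reduces to pseudo-approximation at any fixed pair β < β′ < 1 (Theorem 2). The reduction preserves constant ratios in polynomial time, and preserves the exponent of a polylogarithmic ratio in slightly superpolynomial time. Under the Small-Set Expansion Hypothesis (SSEH) and P ≠ NP, no pair has a constant ratio (Corollary 1).
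- Either every fixed pair admits a constant ratio or none does (Theorem 3).

### 1.1 Model and Definitions

All graphs are directed and have no loops. SCC stands for strongly connected component. The *pairwise connectivity* of a graph is the number of unordered node pairs that lie in a common SCC.

*Definition 1:* In a graph with n nodes, a set of arcs (nodes) is a *β-edge (β-vertex) disruptor* if its removal leaves pairwise connectivity at most $\beta\binom n2$. The minimum size of such a set is $\mathrm{OPT}_\beta$.

*Definition 2:* Fix 0 ≤ β < β′ < 1. A *(β, β′)-algorithm with ratio α* is a polynomial-time algorithm that, given a strongly connected simple graph, returns a β′-disruptor of size at most $\alpha(n)\,\mathrm{OPT}_\beta$. Here α is nondecreasing.

Since $\mathrm{OPT}_\beta\le \mathrm{OPT}_0$, every (β, β′)-algorithm is a (0, β′)-algorithm with the same ratio. It therefore suffices to prove lower bounds at β = 0.

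A *weighted graph* has positive integer arc costs and positive integer node weights w, written in unary. Its *size* is w(V) + cost(E). The *measure* of a node set is μ(S) = w(S)/w(V). We write fas(G) for the minimum cost of an arc set whose removal makes G acyclic.

*Definition 3:* The cost of a cut S is the cost of the set δ⁺(S) of arcs leaving S. The cut is *c-balanced* if c ≤ μ(S) ≤ 1 − c. The *sparsity* of a cut S ≠ ∅, V is
$$\frac{\mathrm{cost}(\delta^+(S))}{\mu(S)(1-\mu(S))}.$$
Directed balanced cut has *pseudo-ratio* O(γ) if the following holds for every fixed c ∈ (0, 1/2]. There are a constant c′ > 0 and an algorithm that finds a c′-balanced cut whose cost is O(γ) times that of the cheapest c-balanced cut. The hidden constant may depend on c.

*Lemma 1:* If every SCC of a graph has measure at most θ < 1, one can find a (1 − θ)/2-balanced set that no arc leaves.

*Proof:* Sort the SCCs topologically and take the shortest suffix of measure at least (1 − θ)/2. Its measure is at most (1 − θ)/2 + θ = (1 + θ)/2. □

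### 1.2 Related Work

Dinh and Thai [2] improved the pseudo-approximation ratio for β-disruptor to O(√log n). This matches the best ratio we know for undirected and directed balanced cut [3], [4]. Leighton and Rao [5] used balanced cuts to approximate feedback arc set, which is the case β = 0. Theorem 2 is a reduction in the opposite direction. We know of no earlier one, even for algorithms that must return an acyclic graph.

Feedback arc set and feedback vertex set have no constant-factor approximation under UGC [6], [7], [8], [9]. A 2026 preprint of OpenAI obtains this from P ≠ NP [10]. These statements guarantee that some cycle survives a cheap removal. A lower bound at constant β′ needs a surviving SCC of linear size.

Under SSEH [11], balanced cut has no constant pseudo-approximation [12]. Another 2026 preprint shows that uniform sparsest cut is NP-hard to approximate within any constant [13]. These results concern undirected graphs, where hardness of this kind cannot extend to β = 0: the edge problem becomes trivial and the vertex problem becomes vertex cover. A proof of UGC is announced in [14]. Given that proof, Theorem 1 needs only P ≠ NP.

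Multicut with linearly ordered terminals was studied by Erbacher et al. [15] and by Chekuri and Madan [16], whose hardness theorem we use. The Ramsey argument in Lemma 3 is modeled on lower bounds for privately learning thresholds [17]. The construction of Section 3 borrows two ideas. Product graphs with permuted coordinates appear in [11], [12], and cyclic shifts appear in the feedback set gadgets of [8], [9].

## 2 HARDNESS RESULTS

We first show that costs and weights may be used freely. We then construct a multicut problem with a large flow-cut gap and reduce it to β-disruptor.

### 2.1 Removing Costs and Weights

*Lemma 2:* Suppose that the edge or the vertex version has a (0, β′)-algorithm with ratio α, and fix θ > √β′. Given a weighted graph D of size N, one can find in polynomial time an arc set F such that

1. cost(F) ≤ 2α(O(N²)) · fas(D), and
2. every SCC of D − F with at least two nodes has measure at most θ.

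*Proof:* If D = (V, E) is acyclic, return ∅. Otherwise let W = cost(E) and M = ⌈(3W + 3)/(min{θ, 1} − √β′)⌉, so that M > W. Build a simple graph D\* as follows.

- Replace each node v by a set $B_v$ of M·w(v) *twins*.
- Replace each arc e = (u, v) by cost(e) *links*. A link consists of two new nodes y, y′, the arc (y, y′), all arcs from $B_u$ to y, and all arcs from y′ to $B_v$.
- Add two nodes z, z′, the arc (z, z′), arcs from all earlier nodes to z, and arcs from z′ to all earlier nodes.

The graph D\* is strongly connected and has n\* = M·w(V) + 2W + 2 = O(N²) nodes. Take an optimal feedback arc set of D. Remove (z, z′) and the arcs (y, y′) of its links, or, in the vertex version, the tails of these arcs. The result is acyclic. Hence $\mathrm{OPT}_0(D^*)\le \mathrm{fas}(D)+1\le 2\,\mathrm{fas}(D)$.

Let S be the output of the algorithm on D\*. If |S| ≥ W, return F = E. Otherwise, call a link *touched* if S contains one of its two nodes or an arc incident to one of them. Let F consist of the arcs of D all of whose links are touched. An element of S touches at most one link. In both cases cost(F) ≤ |S|, which proves the first claim.

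The second claim is trivial when F = E, so assume |S| < W. Let C be an SCC of D − F with at least two nodes. Every $B_v$ has a surviving twin, and every arc outside F has an untouched link. Thus all surviving twins of C lie in one SCC of D\* − S, and there are at least M·w(C) − W of them. As S is a β′-disruptor, an SCC has at most √β′·n\* + 1 nodes. Therefore
$$w(C)\le \sqrt{\beta'}\,w(V)+\frac{3W+3}{M}\le \theta\, w(V).\qquad\square$$

### 2.2 An Unbounded Flow-Cut Gap

*Definition 4:* An instance of *ordered k-multicut* is a graph with nonnegative arc costs and distinct terminals $s_1,\dots,s_k,t_1,\dots,t_k$. A path from $s_j$ to $t_i$ is *forbidden* if i ≤ j. A *multicut* is an arc set that meets all forbidden paths.

A *fractional multicut* assigns nonnegative lengths to the arcs so that every forbidden path has length at least 1. Its cost is the sum of cost times length over all arcs. Let $g_k$ be the supremum, over all instances, of the minimum multicut cost divided by the minimum fractional cost.

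Chekuri and Madan [16] proved the following. Assume UGC and P ≠ NP, and fix a demand graph whose arcs all go from a set of sources to a disjoint set of sinks. Then, for every ε > 0, directed multicut with this demand graph cannot be approximated in polynomial time within its worst-case flow-cut gap minus ε. In particular, ordered k-multicut has no $(g_k-\varepsilon)$-approximation.

*Lemma 3:* For every integer q ≥ 2 there is a k with $g_k\ge (q-1)/2$. One can bound k by a tower of twos of height O(q).

*Proof:* By Ramsey's theorem, choose k so that every coloring of the (q + 1)-subsets of {1, …, k} with $(4q+1)^{q+1}$ colors has a monochromatic set of 4q + 4 elements. The bound of Erdős and Rado [18] gives the stated size of k.

The nonterminal nodes are the increasing tuples $a=(a_1<\dots<a_q)$ over {1, …, k}. There are two kinds of arcs.

- *Fixed arcs:* $s_{a_1}\to a$ and $a\to t_{a_q}$ for every a, and $a\to a'$ whenever a ≠ a′ and a ≤ a′ coordinatewise.
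- *Shift arcs:* $(z_1,\dots,z_q)\to(z_0,\dots,z_{q-1})$ for all $z_0<z_1<\dots<z_q$.

Consider a path starting at $s_j$. By induction, after h ≤ q − 1 shift arcs its current tuple satisfies $a_{h+1}\ge j$. If h ≤ q − 2, then $a_q>j$. So every forbidden path has at least q − 1 shift arcs. Giving length 1/(q − 1) to shift arcs and 0 to fixed arcs is thus a fractional multicut.

We claim that, for every probability distribution on multicuts consisting of shift arcs, some arc is removed with probability at least 1/2.

For such a multicut, let ℓ(a) be the largest j such that $s_j$ still reaches a. Then $a_1\le \ell(a)<a_q$, and ℓ does not decrease along surviving arcs. Color each set $Z=\{z_0<\dots<z_q\}$ by the vector
$$\Big(\big\lfloor 4q\cdot\Pr[\ell(Z\setminus\{z_h\})<z_h]\big\rfloor\Big)_{h=0,\dots,q}.$$
Let $Y=\{y_1<\dots<y_{4q+4}\}$ be monochromatic. Suppose that a tuple a has its entries in Y, and that y < y′ in Y lie strictly between the same two consecutive entries of a. Comparing the colors of a ∪ {y} and a ∪ {y′} gives
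$$\Pr[y\le \ell(a)<y']<\frac1{4q}.\tag{1}$$

Now take
$$a=(y_4,y_8,\dots,y_{4q}),\quad a'=(y_6,y_{10},\dots,y_{4q+2}),\quad a''=(y_8,y_{12},\dots,y_{4q+4}),$$
and let $X=\bigcup_{i=1}^{q}[y_{4i+1},y_{4i+3})$.

If ℓ(a) ∈ X, then ℓ(a) lies in $[y_{4i+1},y_{4i+3})$ for some 1 ≤ i < q. If ℓ(a′) ∉ X, then ℓ(a′) lies in $[y_{4i+3},y_{4i+5})$ for some 1 ≤ i < q. By (1), each of these two events has probability less than 1/4. So ℓ(a) ≠ ℓ(a′) with probability at least 1/2.

The fixed arcs give ℓ(a) ≤ ℓ(a′) ≤ ℓ(a″). Hence, with probability at least 1/2, we have ℓ(a) < ℓ(a″), and the shift arc a″ → a has been removed. This proves the claim.

By the minimax theorem, there are costs on the shift arcs, summing to 1, under which every multicut of shift arcs costs at least 1/2. Give each fixed arc cost 1. Then every multicut costs at least 1/2, while the fractional multicut above costs 1/(q − 1). □

### 2.3 Hardness at a Constant Disruption Level

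*Theorem 1:* Assume UGC and P ≠ NP. For every integer K ≥ 1 there is a constant β′ > 0 such that neither the edge nor the vertex version has a (0, β′)-algorithm with ratio K. One can bound 1/β′ by a tower of twos of height O(K).

*Proof:* Apply Lemma 3 with q = 16K + 4 to obtain k with $g_k>8K+1$. Put β′ = (k + 3)⁻² and θ = 1/(k + 2). We turn a (0, β′)-algorithm with ratio K into an 8K-approximation for ordered k-multicut, contradicting [16].

Let J = (V, E) be an instance. It suffices to achieve ratio 4K for positive integer costs in unary. Indeed, remove the arcs of cost zero and guess the largest cost B in an optimal solution. Cap all costs at 10K|E|B and round them up to multiples of B/|E|. The optimum at most doubles, and a 4K-approximate solution uses no capped arc.

Let T = 2k|V|. The graph D has a node (v, τ) for every v ∈ V and 0 ≤ τ ≤ T, and k *hubs* $h_1,\dots,h_k$. For each arc (u, v) of J and each step 0 ≤ τ < T, it has an arc (u, τ) → (v, τ + 1) of the same cost. It also has the following *protected* arcs, each of cost 2KT·cost(E) + 1:
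$$(v,\tau)\to(v,\tau+1),\qquad h_j\to(s_j,0),\qquad (t_i,T)\to h_i,\qquad h_i\to h_{i+1}.$$
Each hub has weight |V|(T + 1), and all other nodes have weight 1. A hub therefore has measure 1/(k + 1) > θ.

Let OPT be the minimum multicut cost in J, and remove all T copies of an optimal multicut from D. Every cycle must visit a hub. However, the hub index now strictly increases from each visited hub to the next. Thus no cycle remains, and fas(D) ≤ T·OPT.

Lemma 2 gives a set F of cost at most 2KT·OPT such that no hub lies on a cycle of D − F. This set contains no protected arc. Define
$$R_j(\tau)=\{v\in V: h_j\text{ reaches }(v,\tau)\text{ in }D-F\}.$$
The set $R_j(\tau)$ contains $s_j$ and is nondecreasing in τ. It contains no $t_i$ with i ≤ j, since protected arcs would then close a cycle through $h_j$.

These k sets change in at most k|V| = T/2 steps altogether. In each of the remaining steps τ, the set F contains the copy of every arc of J that leaves some $R_j(\tau)$. Its arcs in that step therefore form a multicut of J. The cheapest of these multicuts costs at most 2·cost(F)/T ≤ 4K·OPT. □

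## 3 APPROXIMATING BALANCED CUT USING β-DISRUPTOR

In Theorem 1, β′ decreases as K grows. We now treat every fixed β′ < 1.

The construction places several tokens on the input graph and lets them move while a clock runs. Whenever the clock completes a lap, the tokens are permuted. Once the tokens cannot leave one side of a balanced cut, most configurations need many laps to recur. A small fraction of one layer then meets every cycle.

### 3.1 Construction

Let G = (V, E) be a weighted graph of size at most m, where m ≥ 2. Let c ∈ (0, 1/2], and let d ≥ 2 and 1 ≤ b ≤ m be integers.

By the prime number theorem, there is an $L_0$ such that the primes in (L, 2L] have product at least $e^{L/2}$ for all $L\ge L_0$. Put
$$L=\max\{L_0,\lceil (2/c)\ln(2d)\rceil\}.$$
Select distinct primes $p_1,\dots,p_j$ from (L, 2L], stopping as soon as their product is at least 2d. Then j ≤ ⌈log₂(2d)⌉ ≤ d, and
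$$r:=p_1+\dots+p_j=O(c^{-1}\log^2 d).$$

Split r coordinates into blocks of lengths $p_1,\dots,p_j$. Let ρ rotate every block by one position. The product measure $\nu=\mu^{\otimes r}$ on $V^r$ is invariant under ρ. Write x[i ← v] for x with coordinate i replaced by v. Set
$$T=\lfloor m^2/b\rfloor\ge 2,\qquad \eta=\frac1{d\,r\,m^2}.$$
Then
$$\frac1{2d}\le \eta\,T\,r\,b\le\frac1d.\tag{2}$$

*Definition 5:* The graph D(G, c, d, b) has a node (x, τ) of measure ν(x)/T for every $x\in V^r$ and 0 ≤ τ < T. We use (x, T) as another name for (ρx, 0). For 0 ≤ τ < T, the graph has

- a *wait arc* (x, τ) → (x, τ + 1) of cost ν(x), and
- for each coordinate i and each arc $(x_i,v)\in E$, a *move arc* (x, τ) → (x[i ← v], τ + 1) of cost $\eta\cdot\mathrm{cost}(x_i,v)\prod_{i'\ne i}\mu(x_{i'})$.

Since μ(v) ≥ 1/m and cost(E) ≤ m,
$$\text{the move arcs entering }(y,\tau+1)\text{ have total cost at most }\eta r m^2\nu(y)\le\nu(y).\tag{3}$$

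Multiplying the costs by $d r m^2 w(V)^r$ and the measures by $T\,w(V)^r$ makes them integers. As $d\le 2^r$, the resulting weighted graph has size $m^{O(r)}$. We use the unscaled costs in the analysis and write D for D(G, c, d, b).

*Lemma 4:* If G has a c-balanced cut S of cost at most b, then fas(D) ≤ 3/d.

*Proof:* The *pattern* of $x\in V^r$ is the binary vector whose i-th entry is 1 exactly when $x_i\in S$. Choose one representative from each orbit of patterns under ρ. Remove

- the set $F_1$ of move arcs along which a coordinate leaves S, and
- the set $F_2$ of arcs entering nodes (x, 0) whose pattern is a representative.

By (2), $\mathrm{cost}(F_1)\le \eta Trb\le 1/d$.

For x drawn from ν, a given block of the pattern is constant with probability at most $2e^{-cL}$. So some block is constant with probability at most $2d\,e^{-cL}\le 1/(2d)$. A nonconstant block of prime length p has period exactly p under rotation. If no block is constant, the orbit thus has length $p_1\cdots p_j\ge 2d$.

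All patterns in an orbit are equally likely. The pattern of x is therefore a representative with probability at most 1/(2d) + 1/(2d) = 1/d. By (3), the arcs entering (x, 0) cost at most 2ν(x), so $\mathrm{cost}(F_2)\le 2/d$.

Consider a cycle of $D-F_1$. The number of ones in the pattern never decreases along an arc, so it is constant on the cycle. Hence no move on the cycle enters S either, and the pattern changes only by rotation. The patterns at successive visits to layer 0 are z, ρz, ρ²z, and so on. Since the cycle closes, these patterns cover the whole orbit of z, including its representative. The cycle therefore uses an arc of $F_2$. □

*Lemma 5:* Let θ < 1 and σ = (1 − θ)/2. Let F be an arc set of cost f ≤ σ/2 such that every SCC of D − F has measure at most θ. Then one can find, in time polynomial in the size of D, a cut of G with sparsity at most 8fdrb/σ.

*Proof:* By Lemma 1 there is a σ-balanced set A of nodes of D whose leaving arcs all belong to F. For 0 ≤ τ ≤ T, let $A_\tau=\{x:(x,\tau)\in A\}$. Since ρ preserves ν, we have $\nu(A_T)=\nu(A_0)$.

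Let $f_{\rm w}$ and $f_{\rm m}$ be the costs of the wait arcs and the move arcs leaving A. Then
$$f_{\rm w}=\sum_{\tau<T}\nu(A_\tau\setminus A_{\tau+1})=\sum_{\tau<T}\nu(A_{\tau+1}\setminus A_\tau).\tag{4}$$
Thus any two of the numbers $\nu(A_\tau)$ differ by at most f ≤ σ/2. Their average over τ < T lies in [σ, 1 − σ]. Consequently, for every τ,
$$\nu(A_\tau)\,(1-\nu(A_\tau))\ge\sigma/4.\tag{5}$$

Define the *sections* $S_{\tau,i,x}=\{v\in V: x[i\leftarrow v]\in A_\tau\}$, and put
$$\partial_\tau=\sum_{i=1}^r\mathbb E_{x\sim\nu}\big[\mathrm{cost}(\delta^+(S_{\tau,i,x}))\big].$$
The move arcs (x, τ) → (y, τ + 1) with $x\in A_\tau$ and $y\notin A_\tau$ have total cost $\eta\,\partial_\tau$. Each of them either leaves A or has $y\in A_{\tau+1}\setminus A_\tau$. By (3) and (4),
$$\eta\sum_{\tau<T}\partial_\tau\le f_{\rm m}+f_{\rm w}\le f.\tag{6}$$

The Efron–Stein inequality [19] states that the variance of a function of independent coordinates is at most the sum, over i, of its expected variance in coordinate i. Applying it to the indicator of $A_\tau$ and using (5), we get
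$$\sum_{i=1}^r\mathbb E_x\big[\mu(S_{\tau,i,x})(1-\mu(S_{\tau,i,x}))\big]\ge\sigma/4.$$
In particular, some section differs from ∅ and V. Let φ be the least sparsity of such a section, which can be found by enumeration. Then $\partial_\tau\ge\varphi\sigma/4$ for all τ < T. By (6) and (2),
$$\varphi\le\frac{4f}{\sigma\eta T}\le\frac{8fdrb}{\sigma}.\qquad\square$$

### 3.2 Algorithm

Assume that a (0, β′)-algorithm is given. Fix θ = (1 + √β′)/2 and σ = (1 − θ)/2. Algorithm 1 removes sparse cuts until the graph is balanced, in the standard way [5]. We run it for every b ∈ {1, …, m} and keep the cheapest output. A run is abandoned if Step 5 finds no cut.

**Algorithm 1.** Balanced cut from β-disruptor

**Input:** A weighted graph G of size m, a balance c, and integers b and d.
**Output:** A c/4-balanced cut of G.

1. U ← V, Q ← ∅.
2. **while** μ(U) > 1 − c/2 **do** Steps 3–7.
3. If G[U] is not strongly connected, let Z be a cut of G[U] of cost zero and go to Step 6.
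4. Apply Lemma 2 to D(G[U], c/2, d, b), obtaining F.
5. Obtain a cut Z of G[U] from F as in Lemma 5.
6. Add to Q the arcs from Z to U ∖ Z.
7. Replace U by the heavier of Z and U ∖ Z.
8. Return the set given by Lemma 1 for G − Q.

*Theorem 2:* Suppose that, for some fixed 0 ≤ β < β′ < 1 and λ ≥ 0, the edge or the vertex version has a (β, β′)-algorithm with ratio O(log^λ n). Then directed balanced cut on weighted graphs of size m has, with c′ = c/4,

1. pseudo-ratio O(1) in polynomial time, if λ = 0;
2. pseudo-ratio $O(\log^\lambda m\,(\log\log m)^{2\lambda+2})$ in time $m^{O((\log\log m)^2)}$, if λ > 0.

*Proof:* The given algorithm is also a (0, β′)-algorithm. It is called on graphs with $m^{O(r)}$ nodes, where r = O(log² d). On these graphs its ratio is at most some $\bar\alpha=O((r\log m)^\lambda)$.

We choose d so that $d\ge 12\bar\alpha/\sigma$. For λ = 0, a large constant suffices. For λ > 0, take $d=\lceil C\log^{\lambda+1}m\rceil$ with a large constant C, so that r = O((log log m)²).

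Let S be a cheapest c-balanced cut. In every iteration μ(V ∖ U) < c/2, so S ∩ U is a c/2-balanced cut of G[U]. If S has cost zero, Step 3 always applies and Q stays empty.

Otherwise, consider the run with b = cost(δ⁺(S)). By Lemmas 2 and 4, Step 4 returns a set F of cost
$$f\le 6\bar\alpha/d\le\sigma/2.$$
Every SCC of D − F has measure at most θ. For SCCs with one node this holds because 1/T ≤ 1/2 ≤ θ. By Lemma 5, the cut Z has sparsity at most γb in G[U], where $\gamma=48\bar\alpha r/\sigma$.

Since μ(U) ≥ 1/2, Step 6 costs at most 2γb times the measure of the side discarded in Step 7. The discarded sides are disjoint, so cost(Q) ≤ 2γb.

In either case, at the end each SCC of G − Q lies in U or in a discarded side. It therefore has measure at most 1 − c/2. Step 8 returns a c/4-balanced cut whose arcs all lie in Q. Finally, $\gamma=O(r^{\lambda+1}\log^\lambda m)$, which gives the stated ratios.

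**Time complexity:** There are at most m² iterations over all runs, and each takes time $m^{O(r)}$. □

An approximation algorithm for feedback arc set or feedback vertex set is a (0, β′)-algorithm. Theorem 2 therefore applies to these two problems as well.

For the next statement we use a theorem of Raghavendra, Steurer and Tulsiani [12] on edge-weighted undirected graphs. The *volume* of a set is its share of the total degree, and its *expansion* is the fraction of its degree that leaves it. Under SSEH there is a κ > 0 such that, for arbitrarily small ε > 0, it is NP-hard to distinguish the following two cases:

- some set of volume 1/2 has expansion at most 2ε;
- every set with volume between 1/10 and 1/2 has expansion at least κ√ε.

*Corollary 1:* Assume SSEH and P ≠ NP. For all fixed 0 ≤ β < β′ < 1, neither the edge nor the vertex version has a (β, β′)-algorithm with constant ratio.

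*Proof:* Take an instance of the problem above. Replace each edge by two opposite arcs and use the degrees as node weights. Scale and round the data to polynomially bounded integers. This changes normalized costs and volumes by o(1).

Apply Theorem 2 with c = 0.45. In the first case we find a 0.1125-balanced cut whose smaller side has expansion O(ε), with a constant independent of ε. For small ε, no such cut exists in the second case. □

## 4 EQUIVALENCE OF ALL DISRUPTION LEVELS

The converse of Theorem 2 is the usual recursive cutting argument, as used in [1], [2]. We give it in the form that we need.

*Lemma 6:* If directed balanced cut has pseudo-ratio O(1) in polynomial time, then both versions have a (β, β′)-algorithm with constant ratio for all fixed 0 ≤ β < β′ < 1.

*Proof:* Consider the edge version first. Put δ = β′ − β, and let S be an optimal β-edge disruptor. Suppose that the current graph has pairwise connectivity above $\beta'\binom n2$. Then S separates more than $\delta\binom n2$ of its connected pairs. Since the sizes of the SCCs sum to n, some SCC U contains more than δ|U|(n − 1)/2 of these pairs.

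It follows that |U| > δn. It also follows that more than δ|U|/2 nodes of U lie outside the largest SCC that U contains after S is removed. By Lemma 1, U has a δ/4-balanced cut of cost at most $\mathrm{OPT}_\beta$.

Run the balanced cut algorithm with c = δ/4 on every SCC with more than max{1, δn} nodes, and remove the cheapest cut found. This costs $O(\mathrm{OPT}_\beta)$ and separates at least c′(1 − c′)δ²n² pairs. After a constant number of rounds, the removed arcs form a β′-edge disruptor.

For the vertex version, split each node v into an arc (v⁻, v⁺) and replace each arc (u, v) by (u⁺, v⁻). By [1, Lemmas 3 and 4], a β′-edge disruptor made of arcs (v⁻, v⁺) gives a β′-vertex disruptor of the same size. Conversely, a β-vertex disruptor gives a (β + 1/(2n − 1))-edge disruptor of the same size.

Run the edge algorithm for the pair ((β + β′)/2, β′) on the split graph. Replace each removed arc (u⁺, v⁻) by (v⁻, v⁺), which does not increase the connectivity. Graphs of bounded size are solved by enumeration. □

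*Theorem 3:* In directed graphs, the following statements are equivalent.

1. For some fixed 0 ≤ β < β′ < 1, the edge or the vertex version has a (β, β′)-algorithm with constant ratio.
2. Directed balanced cut has pseudo-ratio O(1) in polynomial time.
3. For all fixed 0 ≤ β < β′ < 1, both versions have a (β, β′)-algorithm with a constant ratio, which may depend on the pair.

*Proof:* Theorem 2 shows that 1 implies 2, and Lemma 6 shows that 2 implies 3. Clearly 3 implies 1. □

## 5 CONCLUSION

The edge algorithm of [1] is built on directed balanced cut. We have shown that this dependence cannot be avoided, for nodes or for arcs, however far apart the fixed levels β and β′ are. A constant ratio is possible exactly when it is possible for balanced cut, and SSEH rules this out unless P = NP. Lowering the exponent 1/2 in the ratio O(√log n), even for the pair (0, 0.99), would lower it for balanced cut in slightly superpolynomial time.

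Under UGC and P ≠ NP we prove less, namely that the ratio at β = 0 must be Ω(log\*(1/β′)) as β′ tends to 0. A proof that balanced cut is NP-hard to pseudo-approximate within every constant would remove SSEH from Corollary 1. We have not checked whether the sparsest cut instances of [13] provide one, and none of our results relies on them.
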